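# The worst-case price of stable updates and accurate models when relative strong convexity holds only in expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove sharp lower bounds for stochastic model-based methods with Bregman divergences. The losses are convex and Lipschitz, and only their mean is strongly convex relative to a strongly convex distance-generating function $h$. Rates are worst-case over both the problem and $h$. In this setting stochastic mirror descent converges at rate $1/k$.

Consider any method whose steps never increase the divergence to a minimizer of the sampled loss. This is the noiseless case of Asi and Duchi's stability guarantee for exact proximal steps. We show that on an interpolation problem in dimension $O(k^2)$, its iterates and their averages have error at least of order $k^{-1/3}$ in divergence and $k^{-2/3}$ in objective value. Proximal, truncated and mirror Polyak steps attain these rates on interpolation problems.

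We also determine how the rate depends on model accuracy. Let the models have error constant $C$, at most a small multiple of the gradient variance $\sigma^2$ at the optimum, and let the stepsizes be $O(C^{-1/2})$. The optimal rate in divergence is then $\min\{k^{-1/3},\sigma^2/(Ck)\}$, and a mixture of the exact and linear models attains it.

## 1 Introduction

We study the limits of model-based methods for the problem

$$\text{minimize}\;\; F(x)=\mathbb E[f(x;S)]\quad\text{subject to}\;\; x\in\mathcal X,\tag{1}$$

with convex losses $f(\cdot;s):\mathbb R^n\to\mathbb R$ and a closed convex set $\mathcal X$. Given independent samples $S_t$, a convex lower model $f_x(\cdot;s)$ of each loss, and a Bregman divergence $D_h$, Asi and Duchi [1] analyze the iteration

$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_t}(x;S_t)+\frac1{\alpha_t}D_h(x,x_t)\Big\}.\tag{2}$$

Two of their results motivate this paper. First, models that are accurate with constants $(\epsilon,C)$, as defined in Section 2, satisfy [1, Theorem 1]

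$$\mathbb E[D_h(x^\star,x_{t+1})\mid S_1,\dots,S_{t-1}]\le D_h(x^\star,x_t)+\alpha_t^2(\sigma^2/\epsilon+C),\tag{3}$$

where $\sigma^2$ bounds the second moment of the subgradients at the optimum $x^\star$. Second, if *every loss* is strongly convex relative to $h$, the exact model converges at rate $O(\alpha_k\log k)$ for $\alpha_k\propto k^{-\beta}$ and every $\beta\in(0,1)$ [1, Proposition 5]. Both results hold uniformly over strongly convex $h$. Together they give stability and a rate arbitrarily close to $1/k$.

For Lipschitz losses, the linear model achieves the rate $1/k$ when only *the mean* $F$ is relatively strongly convex [12]. We ask whether stable or accurate updates can do the same. They cannot, and we determine the size of the loss.

### 1.1 Approach and contribution

Let $M$ be the Lipschitz constant of the losses and $\lambda$ the relative strong convexity constant of $F$. The table gives worst-case errors after order $k$ steps.

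| Updates | $D_h(x^\star,\cdot)$, in units of $M^2/\lambda^2$ | $F-F(x^\star)$, in units of $M^2/\lambda$ |
|---|---|---|
| Linear model (known) | $O(1/k)$ | $O(1/k)$ |
| Best monotone method | $\Theta(k^{-1/3})$ | $\Theta(k^{-2/3})$ |
| Best $(\epsilon,C)$-accurate model | $\Theta\big(\min\{k^{-1/3},\frac{\sigma^2}{Ck}\}\big)$ | $\Theta\big(\min\{k^{-2/3},\frac{\sigma}{\sqrt C\,k}\}\big)$ |

A method is *monotone* if no step increases the divergence to a minimizer of the current loss. It need not have the form (2). The last row assumes a fixed $\epsilon\le1/2$, a sufficiently small ratio $C/\sigma^2$, and stepsizes $O(M/(\lambda\sqrt C))$. The lower bounds apply to all convex combinations of the iterates.

The worst case in the table includes the choice of $h$, and our hard $h$ is a smoothed elastic net whose smoothing depends on $k$. Two further results remove this dependence for narrower classes of methods.

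- For the exact and truncated models, the exponents $1/3$ and $2/3$ are sharp on a single problem with a single $h$ (Theorem 2).
- For models bounded below by the minimum loss, a cubic slowdown, up to a logarithm, occurs with the KL divergence (Proposition 3).

The mechanism is as follows. Where $h$ bends sharply, $\nabla h(x_t)$ must travel far while $x_t$ hardly moves and the losses are nearly zero. Mirror descent makes this trip quickly, because it responds to the slope of the loss. A monotone step is limited by the value of the loss. We arrange the losses so that such steps zigzag in a thin wedge, as in the classical examples of slow alternating projections. One wedge carries the steep, low part of $F$ and another carries the flat, higher part. Separating the two produces the sharp exponent.

### 1.2 Related work

Model-based stochastic methods were developed in Euclidean geometry by Davis and Drusvyatskiy [6] and Asi and Duchi [2], among others. Comparisons in that geometry favor better models. Chadha, Cheng and Duchi [5] prove optimality results on interpolation problems. Schaipp, Gower and Taylor [13] show that truncated and proximal steps have a stability index no worse than that of gradient steps.

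The fast rates we know of for stochastic Bregman proximal steps assume more than relative strong convexity of $F$. Davis, Drusvyatskiy and MacPhee [7] place the curvature in a regularizer present at every step. Traoré and Ochs [14] assume either curvature of each loss or a positive symmetry coefficient in the sense of [3]. Our results show that some additional assumption is needed for the $1/k$ rate with Lipschitz losses.

Closest to our setting, Kunstner, D'Orazio, Portella and Taylor [10] analyze Kiwiel's mirror Polyak method, which is the truncated model with infinite stepsize. For deterministic problems that are relatively Lipschitz and relatively strongly convex, they obtain objective error $O(\log k/k)$. They leave the stochastic extension open. For norm-Lipschitz losses and strongly convex $h$, we show that its worst-case rate under interpolation is $\Theta(k^{-2/3})$.

Taking the worst case over $h$, and using nearly nonsmooth $h$, follows Dragomir, Taylor, d'Aspremont and Bolte [9], who treat deterministic relatively smooth minimization. The elastic net is the usual kernel of linearized Bregman methods [11]. Our mixed model is the analogue of the $\theta$-method for differential equations.

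**Notation.** We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, $\Delta(x)=F(x)-F(x^\star)$ and $[a]_+=\max\{a,0\}$. A single step goes from $x$ to $x^+$. The tail average is $\bar x_k=\frac1k\sum_{t=k+1}^{2k}x_t$. The Huber function $H_\delta(u)$ equals $u^2/(2\delta)$ for $|u|\le\delta$ and $|u|-\delta/2$ otherwise.

## 2 Models and problems

We use the conditions of [1], with their labels. Every model satisfies the first three.

- **(C.i)** $f_x(\cdot;s):\mathbb R^n\to\mathbb R$ is convex.
- **(C.ii)** $f_x(\cdot;s)\le f(\cdot;s)$ on $\mathbb R^n$, with equality at $x$.
- **(C.iii)** Subgradients of $f_x(\cdot;s)$ at $x$ are subgradients of $f(\cdot;s)$ at $x$.
- **(C.iv)** $f_x(\cdot;s)\ge\inf_{\mathcal X}f(\cdot;s)$ on $\mathcal X$.
- **(C.v)** For some $\epsilon\in(0,1]$ and $C(s)\ge 0$, each step of (2) obeys
$$f(x^+;s)\le f_x(x^+;s)+\frac{1-\epsilon}{\alpha}D_h(x^+,x)+C(s)\alpha .$$

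A model is *$(\epsilon,C)$-accurate* if (C.v) holds with $\mathbb E[C(S)]\le C$.

The *linear* model is $f(x;s)+\langle f'(x;s),\cdot-x\rangle$. The *truncated* model is the maximum of the linear model and $\inf_{\mathcal X}f(\cdot;s)$. The *exact* model is $f(\cdot;s)$. The *mirror Polyak* step minimizes $D_h(\cdot,x)$ over the points of $\mathcal X$ at which the linear model is at most $\inf_{\mathcal X}f(\cdot;s)$. Our upper bounds use (C.ii) only on $\mathcal X$, where the truncated model always satisfies it.

**Definition 2.1.** *For $\lambda,M>0$ and $0\le\sigma\le M$, the class $\mathcal P(\lambda,M,\sigma)$ consists of problems (1), each paired with a function $h$, such that:*

1. *$h$ is differentiable and $1$-strongly convex on $\mathcal X$ for some norm $\|\cdot\|$.*
2. *All subgradients of the losses at points of $\mathcal X$ have dual norm at most $M$.*
3. *For $x,y\in\mathcal X$ and $F'(x)\in\partial F(x)$,*
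$$F(y)\ge F(x)+\langle F'(x),y-x\rangle+\lambda D_h(y,x).\tag{4}$$
4. *Some selection $g^\star(s)\in\partial f(x^\star;s)$ has $\mathbb E\|g^\star(S)\|_*^2\le\sigma^2$ and $\langle\mathbb Eg^\star(S),x-x^\star\rangle\ge0$ on $\mathcal X$.*

Inequality (4) holds whenever $F-\lambda h$ is convex on $\mathcal X$. The selection in item 4 is the one used to prove (3). As in [1], a problem is *easy*, or an interpolation problem, if $x^\star$ minimizes almost every loss over $\mathcal X$.

We use two inequalities from [1, Lemmas 6.2 and 6.4]. For $y\in\mathcal X$, each step of (2) satisfies

$$D_h(y,x^+)\le D_h(y,x)-\alpha[f_x(x^+;s)-f_x(y;s)]-D_h(x^+,x),\tag{5}$$

$$D_h(y,x^+)\le D_h(y,x)-\alpha[f(x;s)-f(y;s)]+\alpha^2M^2/2.\tag{6}$$

Our benchmark is the standard guarantee for the linear model with $\alpha_t=2/(\lambda(t+1))$:

$$\mathbb E D_h(x^\star,x_{k+1})\le\frac{2M^2}{\lambda^2(k+1)}.\tag{7}$$

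Section 7.2 recovers it as a special case. For general models we rely on the following growth bound.

**Lemma 2.1.** *On $\mathcal P(\lambda,M,\sigma)$, every $x\in\mathcal X$ satisfies $\|x-x^\star\|\le M/\lambda$, $D_h(x^\star,x)\le M^2/\lambda^2$, and*
$$\Delta(x)\ge\lambda D_h(x,x^\star)\ge\frac{\lambda^3}{2M^2}D_h(x^\star,x)^2 .$$

If $D_h(x,x^\star)\ge\gamma D_h(x^\star,x)$ on $\mathcal X$, this lemma and (6) give every model the rate $O(M^2/(\gamma^2\lambda^2k))$. The slowdowns below therefore require asymmetry. They do not occur for Euclidean or Mahalanobis divergences.

## 3 The price of stability

**Definition 3.1.** *A method is* monotone *if each $x_{t+1}\in\mathcal X$ is determined by $S_1,\dots,S_t$ and independent internal randomness, and*
$$D_h(y,x_{t+1})\le D_h(y,x_t)\quad\text{for all }y\in\mathcal X\text{ with }0\in\partial f(y;S_t).$$

Suppose a deterministic update depends only on $x_t$, $\alpha_t$ and the sampled loss, and satisfies (3) with $C=0$ on all convex problems. Applying (3) to distributions concentrated on one loss shows that the update is monotone.

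By (5), models that satisfy (C.iv) or are $(\epsilon,0)$-accurate give monotone methods. Mirror Polyak is monotone. So are norm-based Polyak steps [8] of size at most $2(f(x;s)-\inf f(\cdot;s))/\|f'(x;s)\|_*^2$.

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. For all $\lambda,M>0$ and $k\ge1$, there is an easy problem in $\mathcal P(\lambda,M,0)$, of dimension $128k^2+1$, on which every monotone method started at $x_1=\operatorname{argmin}_{\mathcal X}h$ satisfies, with probability at least $1/2$,*
$$D_h(x^\star,x)\ge c\,\frac{M^2}{\lambda^2}k^{-1/3},\qquad \Delta(x)\ge c\,\frac{M^2}{\lambda}k^{-2/3}$$
*for all $x\in\operatorname{conv}\{x_1,\dots,x_{k+1}\}$.*

Combining Lemma 2.1 with the argument of [1, Lemma 4.1] gives matching upper bounds.

**Proposition 1.** *On an easy problem in $\mathcal P(\lambda,M,\sigma)$, run mirror Polyak, or run (2) with models satisfying (C.iv) and any $\alpha_t\ge1/\lambda$. Then*
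$$\mathbb ED_h(x^\star,x_{k+1})\le2\frac{M^2}{\lambda^2}k^{-1/3},\qquad\mathbb E\Delta(\bar x_k)\le2\frac{M^2}{\lambda}k^{-2/3}.$$

For problems that are not easy, the exact model attains the same orders with tuned stepsizes (Proposition 2 with $C=0$).

The instance in Theorem 1 depends on $k$. For the standard models, one instance suffices.

**Theorem 2.** *There are an easy problem in $\mathcal P(1/120,2,0)$, with six losses on $\mathbb R^3$ and a continuously differentiable $h$, and a starting point with the following property. For every sample sequence and every stepsize sequence, the exact model, the truncated model and mirror Polyak satisfy*
$$\limsup_{k\to\infty}k^{q}D_h(x^\star,x_k)=\limsup_{k\to\infty}k^{2q}\Delta(x_k)=\infty\qquad\text{for all }q>1/3 .$$

On this same problem the linear model satisfies (7).

## 4 The price of accuracy

### 4.1 The optimal rate for accurate models

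Condition (C.v) allows models between the exact and the linear one. Define

$$R_k=\min\Big\{k^{-1/3},\frac{\sigma^2}{Ck}\Big\}.$$

When $C=0$, we read every quotient by $C$ or $\sqrt C$ as $+\infty$.

**Theorem 3.** *Fix $\epsilon\in(0,1]$ and $A\ge2$. There is $c=c(\epsilon,A)>0$ such that the following holds whenever $k\ge1$, $0\le\sigma\le M$ and $0\le C\le c\sigma^2$.*

*There is a problem in $\mathcal P(\lambda,M,\sigma)$, with six losses on $\mathbb R^3$, on which every run of (2) from $x_1=\operatorname{argmin}_{\mathcal X}h$, with $(\epsilon,C)$-accurate models and stepsizes $\alpha_t\le AM/(\lambda\sqrt C)$, satisfies*
$$D_h(x^\star,x)\ge c\,\frac{M^2}{\lambda^2}R_k,\qquad\Delta(x)\ge c\,\frac{M^2}{\lambda}\sqrt{\frac{R_k}{k}}$$
*for all $x\in\operatorname{conv}\{x_1,\dots,x_{k+1}\}$. If $C=0$, the problem is easy, the stepsizes are unrestricted, and (C.iv) may replace (C.v).*

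The conclusion holds for every sample sequence. The models and stepsizes may therefore be chosen with knowledge of $x^\star$ and of future samples.

For the upper bound we use the *mixed model*

$$f^\omega_x(y;s)=(1-\omega)f(y;s)+\omega\big[f(x;s)+\langle f'(x;s),y-x\rangle\big].$$

**Proposition 2.** *Let $0\le C\le\sigma^2$ and $\omega=\sqrt C/(2M)$. On $\mathcal P(\lambda,M,\sigma)$ the mixed model is $(1/2,C)$-accurate. For each $k$ there are stepsizes $\alpha_t\le2M/(\lambda\sqrt C)$, depending only on $(k,\lambda,M,\sigma,C)$, for which*
$$\mathbb ED_h(x^\star,x_{k+1})\le18\frac{M^2}{\lambda^2}R_k,\qquad\mathbb E\Delta(\bar x_k)\le19\frac{M^2}{\lambda}\sqrt{\frac{R_k}{k}}.$$

Thus the useful level of accuracy is set by the noise. If $\sigma>0$ and $\sigma/M$ is known, the choice $C=\sigma^2$ gives the rate $1/k$, with the constant $3\sigma^2$ in (3). A much smaller $C$ improves (3) by at most a constant factor. It worsens the rate in divergence by a factor of order $\min\{\sigma^2/C,k^{2/3}\}$.

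For $C>0$ we make no claim about stepsizes above the bound in Theorem 3. Condition (C.v) eventually stops constraining the model at all, since every model satisfies it once $\alpha\ge4M^2/(\lambda C)$.

### 4.2 The KL divergence

The entropy bends sharply near zero, and this produces the same effect.

**Proposition 3.** *Let $\Lambda\ge8$, and let $h(x)=\sum_ix_i\log x_i$ on $\mathcal X=[e^{-\Lambda},1]\times[1/4,1]^2$. There are an easy problem in $\mathcal P(1/(6\Lambda),2,0)$ and a starting point with $D_h(x^\star,x_1)\le\Lambda$ such that every run of (2), with models satisfying (C.iv) and arbitrary stepsizes, has*
$$D_h(x^\star,x_{k+1})\ge\Lambda/2-1\qquad\text{for all }k\le\frac{\Lambda^3}{16\log\Lambda}.$$

By (7), the linear model reaches expected divergence $\Lambda/4$ on this problem in $O(\Lambda)$ steps.

## 5 Preliminaries for the proofs

### 5.1 Scaling and proof of Lemma 2.1

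For $a,b>0$, replace $f$, $h$ and $\mathcal X$ by $af(\cdot/b)$, $b^2h(\cdot/b)$ and $b\mathcal X$. This maps runs to runs and acts on the parameters by

$$(\lambda,M,\sigma,C,\alpha)\mapsto(a\lambda/b^2,\;aM/b,\;a\sigma/b,\;a^2C/b^2,\;b^2\alpha/a).$$

It preserves $\sigma/M$, $C/M^2$, $\lambda\alpha$, $\lambda^2D_h/M^2$ and $\lambda\Delta/M^2$. We may therefore prove each statement for one convenient pair $(\lambda,M)$.

To prove Lemma 2.1, apply (4) at $x^\star$ with the subgradient $\mathbb Eg^\star(S)$. This gives $\Delta(x)\ge\lambda D_h(x,x^\star)\ge\frac\lambda2\|x-x^\star\|^2$. Applying (4) at $x$ gives

$$\Delta(x)+\lambda D_h(x^\star,x)\le\langle F'(x),x-x^\star\rangle\le M\|x-x^\star\|.\tag{8}$$

The left side is at least $\lambda\|x-x^\star\|^2$, so $\|x-x^\star\|\le M/\lambda$. Inequality (8) also gives $D_h(x^\star,x)\le(M/\lambda)\|x-x^\star\|$, which yields the remaining claims. □

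### 5.2 The hard problems

Write $x=(u,z_1,z_2)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, with coordinate vectors $e_0$ and $e_{j,i}$. Let $\chi_1,\chi_2:\mathbb R\to[0,\infty)$ be convex. The sample $s=(j,\nu,i)$ is uniform on $\{1,2\}\times\{-1,0,1\}\times\{1,\dots,m\}$, and

$$f(x;s)=\ell(x;s)+\mu u,\qquad \ell(x;s)=\begin{cases}[\chi_j(u)+\nu z_{j,i}]_+&\nu=\pm1,\\[2pt] \frac12\|z_j\|_2^2&\nu=0.\end{cases}\tag{9}$$

For $b\ge0$ we have $[b+z]_++[b-z]_+=b+\max\{b,|z|\}$. Hence

$$F(x)=\mu u+\frac16\sum_{j=1}^2\Big(\chi_j(u)+\frac12\|z_j\|_2^2+\frac1m\sum_{i=1}^m\max\{\chi_j(u),|z_{j,i}|\}\Big),\tag{10}$$

and every term is convex.

Except in Proposition 3, we take $h(x)=\phi(u)+\frac12\|z\|_2^2$ and $\mathcal X=U\times\mathbb B\times\mathbb B$, where $U$ is an interval and $\mathbb B$ is the Euclidean unit ball. We repeatedly use the identity $\frac{d}{du}D_\phi(y,u)=(u-y)\phi''(u)$, valid almost everywhere.

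For Theorems 1 and 3, choose parameters

$$0<r\le\tfrac1{16},\qquad r\le g\le\tfrac12,\qquad\delta=g^2r,\qquad0<\kappa\le\tfrac13,\qquad0\le\mu\le\kappa g/6 .\tag{11}$$

Let $U$ be $[-1,1]$ or $[0,1]$, and set

$$\begin{aligned}\phi(u)&=\tfrac12u^2+H_\delta(u),\\ \chi_1(u)&=\kappa\big(H_\delta(u)-u+\tfrac\delta2+H_1([-u]_+)\big),\\ \chi_2(u)&=\kappa\big(\tfrac12(u-r)^2-\tfrac12[-u]_+^2+g[r-u]_+\big).\end{aligned}$$

Both $\chi_j$ are convex and nonnegative, vanish at $r$, and are $1$-Lipschitz on $[-1,1]$. In particular they are nonincreasing on $(-\infty,r]$. On all of $\mathbb R$ the slopes of $\chi_j$ are at least $-b_j$, where

$$\begin{aligned}b_1&=3\kappa,& w_1&:=\chi_1(0)=\kappa\delta/2,&\chi_1(-1)&=5\kappa/2,\\ b_2&=2\kappa g,& w_2&:=\chi_2(0)\le3\kappa gr/2,&\chi_2(-1)&\le3\kappa g.\end{aligned}\tag{12}$$

The minimizer of $h$ is $0$.

**Lemma 5.1.** *This problem belongs to $\mathcal P(\kappa/6,\,2,\,6\mu/(\kappa g))$ and has $x^\star=(r,0,0)$. It is easy if $\mu=0$. Every $x\in\mathcal X$ with $0\le u\le\delta/2$ satisfies*
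$$D_h(x^\star,x)\ge r/4,\qquad\Delta(x)\ge\kappa gr/12 .$$

**Proof** On $[-1,1]$, the function $\chi_1+\chi_2-\kappa\phi$ is affine plus $\kappa g[r-u]_+$. By (10), $F-\frac\kappa6h$ is convex on $\mathcal X$. Subgradients of the losses have Euclidean norm at most $\sqrt2+\mu\le2$.

Put $\eta=3\mu/(\kappa g)\le1/2$. Since $-\kappa g\in\partial\chi_2(r)$, we may select
$$g^\star(s)=\mu e_0+\eta(-\kappa g\,e_0+\nu e_{2,i})\quad\text{when }j=2,\ \nu=\pm1,$$
and $g^\star(s)=\mu e_0$ otherwise. This selection has mean zero and norm at most $2\eta$. This identifies $x^\star$ and gives the noise bound. If $\mu=0$, all losses are nonnegative and vanish at $x^\star$.

For $0\le u\le\delta/2$,
$$D_\phi(r,u)\ge\int_{\delta/2}^{\delta}(r-v)\phi''(v)\,dv\ge\frac{r-\delta}2\ge\frac r4 .$$
Finally, (10) gives $\Delta(x)\ge\frac13\chi_2(u)-\mu(r-u)\ge\frac{\kappa g}6(r-u)\ge\kappa gr/12$. □

## 6 Proofs of results from Section 3

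### 6.1 Proof of Theorem 1

Take $U=[-1,1]$, $\kappa=1/3$, $\mu=0$, $g=r=k^{-1/3}/16$ and $m=64k^2$. Then $k\delta\le1/4$. By Lemma 5.1 and scaling, it suffices to show that $u_1,\dots,u_{k+1}\in[0,\delta/2]$ with probability at least $1/2$. The losses are nonnegative, so Definition 3.1 applies to every zero of the sampled loss in $\mathcal X$.

*A priori bounds.* Monotonicity at $x^\star$ gives
$$D_\phi(r,u_t)+\tfrac12\|z_t\|_2^2\le D_\phi(r,0)\le2r .$$
Since $D_\phi(r,\cdot)$ is strictly decreasing on $[-1,r]$, we get $u_t\ge0$ and $\|z_t\|_2\le1/2$ for all $t$.

*One step.* Let $\Phi(x)=D_h(-e_0,x)$. Consider a step from a point with $u\in[0,\delta/2]$, using the sample $(j,\nu,i)$. Put $\xi=\nu z_{j,i}$ and $\xi^+=\nu z^+_{j,i}$. We claim that

$$\Phi(x^+)-\Phi(x)\le\delta+2|\xi|.\tag{13}$$

If $\nu=0$, then $-e_0$ is a zero of the loss and $\Phi$ does not increase.

If $\nu=\pm1$, we use two zeros of the loss. The first is $y=-e_0-\nu\chi_j(-1)e_{j,i}$, which lies in $\mathcal X$ because $\chi_j(-1)\le1$. We have $D_h(y,x)=\Phi(x)+\chi_j(-1)\xi+\frac12\chi_j(-1)^2$, and likewise at $x^+$. Monotonicity gives
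$$\Phi(x^+)-\Phi(x)\le\chi_j(-1)(\xi-\xi^+).$$

The second zero, $y'$, is $x$ with its $(j,i)$ coordinate replaced by $-\nu\chi_j(u)$. It lies in $\mathcal X$ because $\|z\|_2\le1/2$ and $\chi_j(u)\le w_j\le1/2$. Monotonicity gives
$$\tfrac12(\xi^++\chi_j(u))^2\le D_h(y',x^+)\le D_h(y',x)=\tfrac12(\xi+\chi_j(u))^2 .$$
Thus $|\xi-\xi^+|\le2|\xi|+2w_j$. By (12), $2\chi_j(-1)w_j\le\delta$ for both values of $j$. This proves (13).

*Summation.* The index $i$ drawn at time $t$ is uniform and independent of $x_t$, $j$ and $\nu$. Hence $\mathbb E|\xi_t|\le1/(2\sqrt m)=1/(16k)$. By Markov's inequality, $\sum_{t\le k}2|\xi_t|<1/4$ with probability at least $1/2$.

Work on this event, and suppose $u_1,\dots,u_t\le\delta/2$ for some $t\le k$. Summing (13) gives $\Phi(x_{t+1})-\Phi(0)<k\delta+1/4\le1/2$. On the other hand, any $x$ with $u\ge\delta/2$ has
$$\Phi(x)-\Phi(0)\ge\int_0^{\delta/2}(1+v)\phi''(v)\,dv\ge\tfrac12 .$$
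So $u_{t+1}<\delta/2$, and induction completes the proof. □

### 6.2 Proof of Proposition 1

Normalize $\lambda=M=1$. Put $L=f(x;s)-f(x^\star;s)$ and $\varrho=\|x^+-x\|$. Lemma 2.1 gives $L\in[0,1]$. By (C.ii)–(C.iv), $f_x(x^+;s)-f_x(x^\star;s)\ge[L-\varrho]_+$. Since $\alpha\ge1\ge L$, inequality (5) yields
$$D_h(x^\star,x)-D_h(x^\star,x^+)\ge\alpha[L-\varrho]_++\varrho^2/2\ge L^2/2 .$$
For mirror Polyak we have $\varrho\ge L$, and the Pythagorean inequality for Bregman projections [4] gives the same bound.

Let $d_t=\mathbb ED_h(x^\star,x_t)$. By Jensen's inequality and Lemma 2.1,
$$d_{t+1}\le d_t-\tfrac12\mathbb E[\Delta(x_t)^2]\le d_t-d_t^4/8 .$$
Hence $d_{t+1}^{-3}\ge d_t^{-3}+3/8$ while these quantities are positive, and $d_{k+1}\le2k^{-1/3}$. Summing the first inequality over $k<t\le2k$ gives $(\mathbb E\Delta(\bar x_k))^2\le2d_{k+1}/k\le4k^{-4/3}$. □

### 6.3 Proof of Theorem 2

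*The problem.* Define $p_1=1/4$, $r_l=p_l^{\,l}$ and $p_{l+1}=r_l^2$. Then $\sum_{l'>l}p_{l'}\le2r_l^2$. Set
$$\psi_1(u)=\sum_{l\ge1}p_lH_{r_l^3}([u-r_l]_+),\qquad\psi_2(u)=\tfrac12u^2,\qquad\phi=\psi_1+\psi_2 .$$
The differentiated series converges uniformly, so $\phi$ is continuously differentiable. Its derivative is locally absolutely continuous.

Use (9) with $m=1$, $\mu=0$, $U=[0,1]$ and $\chi_j=\psi_j/20$. By (10), this is an easy problem in $\mathcal P(1/120,2,0)$ with $x^\star=0$. Start at $(1,0,0)$ and write $\theta=\phi'(u)$.

*One step.* A step with $\nu=0$ fixes $u$ and does not increase $|z_1|$ or $|z_2|$.

For $\nu=\pm1$, put $\xi=\nu z_j$. Each of the three updates uses the hinge $[\chi_j+\xi]_+$, possibly with $\chi_j$ replaced by its tangent at $u$, or does not move. The optimality conditions supply a multiplier $T\ge0$ for this hinge. The corresponding slope in $u$ is $\chi_j'(u^+)$ or $\chi_j'(u)$, and both are nonnegative. Therefore
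$$u^+\le u,\qquad\theta-\theta^+\le T\chi_j'(u).$$

If $T=0$, nothing moves. If $T>0$, the argument of the hinge is nonnegative at $x^+$, so $\xi^+\ge-\chi_j(u)>-1$. The constraint on $z_j$ is then inactive and $\xi^+=\xi-T$. Using $|\xi^+|=\xi^++2[-\xi^+]_+$, we obtain

$$T\le2,\qquad T+|\xi^+|-|\xi|\le2\chi_j(u).\tag{14}$$

Since $\chi_j'(u)\le\theta/20$, every step has $\theta^+\ge0.9\,\theta$.

*Crossing scale $l$.* If $\theta_t$ stays above some $p_l$ forever, then $u_t$ is bounded away from zero and the theorem follows. Otherwise fix $l\ge2$ and let $t_0$ be the first time with $\theta_{t_0}\le p_l$. Then $\theta_{t_0}\ge0.9p_l$.

Because $\phi'(r_l+r_l^3)>p_l$, all iterates from time $t_0$ on have $u\le r_l+r_l^3\le2r_l$. At these iterates,
$$\chi_1'\le\frac{p_l}{20},\qquad\chi_1\le\frac{r_l^3}4,\qquad\chi_2'\le\frac{r_l}{10},\qquad\chi_2\le\frac{r_l^2}{10}.$$
By (14), the quantity $\theta-\frac{p_l}{20}|z_1|-\frac{r_l}{10}|z_2|$ falls by at most $r_l^3$ per step. At time $t_0$ it is at least $3p_l/4$. Hence $\theta_{k_l}\ge p_l/2$ at the time
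$$k_l=t_0+\lfloor p_l/(4r_l^3)\rfloor\ge p_l/(4r_l^3).$$

Since $\phi'(r_l)\le r_l+2r_l^2\le p_l/4$, we have $u_{k_l}>r_l$. It follows that
$$D_h(0,x_{k_l})\ge r_l\big(\theta_{k_l}-\phi'(r_l)\big)\ge r_lp_l/4,\qquad\Delta(x_{k_l})\ge r_l^2/240 .$$
Now $p_l=r_l^{1/l}$. Up to constants, $k_l^qD_h(0,x_{k_l})$ is at least $r_l^{1-3q+(1+q)/l}$, and $k_l^{2q}\Delta(x_{k_l})$ is at least $r_l^{2-6q+2q/l}$. Both tend to infinity when $q>1/3$. □

## 7 Proofs of results from Section 4

### 7.1 Proof of Theorem 3

*Parameters.* Use the problem of Lemma 5.1 with $m=1$, $U=[0,1]$ and $\kappa=\epsilon/20$. Normalize $M=2$ and $\lambda=\epsilon/120$. Put $\tau=\sqrt{6C}$, so that $C(s)\le\tau^2$ for each of the six samples.

For a step of size $\alpha$, put $a=2\tau\alpha$. The stepsize bound gives $a\le\bar a:=1200A/\epsilon$. Define
$$B=\frac{10}\epsilon+2\bar a,\qquad\mu=B\tau,\qquad g_0=\frac{12\mu}{\kappa\sigma},$$
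with $g_0=0$ if $C=0$. Then set
$$R'=\min\Big\{k^{-1/3},\frac1{g_0^2k}\Big\},\qquad r=\frac{R'}{B^2},\qquad g=\max\{r,g_0\}.$$

For small enough $c(\epsilon,A)$, the hypothesis $C\le c\sigma^2$ ensures $g_0\le1/2$. As $\sigma\le2$, conditions (11) hold, and the noise level in Lemma 5.1 is at most $\sigma$. Moreover $\delta\le1/(B^2k)$, so

$$k\delta\le\tfrac14,\qquad\delta\mu^2\le\tau^2.\tag{15}$$

Checking the two cases in the definition of $R'$ gives $gr\ge B^{-4}\sqrt{R'/k}$. Also, $R'/R_k$ is bounded below by a positive constant depending only on $(\epsilon,A)$. By Lemma 5.1, it remains to show that $u_t\le\delta/2$ for $t\le k+1$. Write $\theta=\phi'(u)$.

**Lemma 7.1.** *Consider a step from a point with $u\le\delta/2$, using the sample $(j,\nu)$. The coordinate $z_{3-j}$ does not change, and there is $T\ge0$ such that*
$$\epsilon T+|z_j^+|-|z_j|\le2w_j+Ba,\tag{16}$$
$$\theta^+\le\theta+b_jT-\alpha\mu\quad\text{if }u^+>0.\tag{17}$$

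**Proof** Let $\ell_x$ be the model minus the linear term $\mu u$. It is convex and lies below $\ell=\ell(\cdot;s)$. The optimality conditions for (2) give $v=(v_0,v_1,v_2)\in\partial\ell_x(x^+)$ with two properties. Each $z_i^+$ is the projection of $z_i-\alpha v_i$ onto $[-1,1]$, and

$$\big(\alpha(v_0+\mu)+\theta^+-\theta\big)(u'-u^+)\ge0\quad\text{for all }u'\in U.\tag{18}$$

Since $\ell\ge0$, condition (C.v) gives $\alpha\ell_x(x^+)\ge-(1-\epsilon)D_h(x^+,x)-\tau^2\alpha^2$. When $C=0$, this also follows from (C.iv). By the subgradient inequality, every zero $y\in\mathbb R^3$ of $\ell$ therefore satisfies

$$\alpha\langle v,y-x^+\rangle\le(1-\epsilon)D_h(x^+,x)+\tau^2\alpha^2.\tag{19}$$

*Direction of the step.* By (19), $\langle v,d\rangle\le0$ for every recession direction $d$ of the zero set. So $v$ vanishes in each coordinate on which $\ell$ does not depend, and $z_{3-j}$ is unchanged.

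If $\nu=0$, then $v_0=0$ and we put $T=0$. If $\nu=\pm1$, both $-\nu e_j$ and $-e_0-\nu b_je_j$ are recession directions. Hence
$$T:=\alpha\nu v_j\ge0,\qquad-\alpha v_0\le b_jT .$$
In both cases, (18) with $u'=0$ gives (17).

*Length of the step.* Taking $u'=u$ in (18) gives
$$\alpha v_0(u-u^+)\ge D_\phi(u^+,u)+D_\phi(u,u^+)-\alpha\mu(u-u^+)\ge D_\phi(u^+,u)-\tfrac12\delta\alpha^2\mu^2 .$$
The last inequality is immediate if $u^+\ge u$. Otherwise both points lie in $[0,\delta]$, and it follows from $D_\phi(u,u^+)\ge(u-u^+)^2/(2\delta)$.

Substitute this into (19) and use (15). For every zero $y$ whose first coordinate is $u$, we obtain

$$\alpha v_j(y_j-z_j^+)\le\tfrac{1-\epsilon}2(z_j^+-z_j)^2+a^2.\tag{20}$$

If $\nu=0$, take $y_j=0$. The projection inequality gives
$$-\alpha v_jz_j^+\ge(z_j^+-z_j)z_j^+=\tfrac12\big((z_j^+)^2-z_j^2\big)+\tfrac12(z_j^+-z_j)^2 .$$
So $(z_j^+)^2\le z_j^2+2a^2$, which implies (16).

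If $\nu=\pm1$, put $\xi=\nu z_j$, $\xi^+=\nu z_j^+$ and $\zeta=\xi-\xi^+$. Then $0\le\zeta\le\min\{T,2\}$, and $\zeta=T$ unless $\xi^+=-1$. Taking $y_j=-\nu w_j$ in (20) gives

$$T(-w_j-\xi^+)\le\tfrac{1-\epsilon}2\zeta^2+a^2.\tag{21}$$

By (12), $w_j\le\epsilon/2$. There are three cases.

- *$a\ge\epsilon/2$.* Either $T=\zeta\le2$, or $\xi^+=-1$ and (21) gives $T\le4+2a^2$. The left side of (16) is at most $5+2a^2\le Ba$.
- *$T\le a$.* The left side of (16) is at most $2T\le Ba$.
- *$a<\epsilon/2$ and $T>a$.* Dividing (21) by $T$ gives $-\xi^+\le w_j+\frac{1-\epsilon}2\zeta+a<1$. Hence $\zeta=T$, and
$$|\xi^+|=\xi^++2[-\xi^+]_+\le|\xi|-T+2w_j+(1-\epsilon)T+2a .$$

Each case gives (16). □

To finish the proof, define
$$\Psi=\theta+\frac{b_1|z_1|+b_2|z_2|}\epsilon .$$
By (12), $(b_1+b_2)/\epsilon\le1/4$ and $2b_jw_j/\epsilon\le\delta$.

Consider a step from a point with $u\le\delta/2$. If $u^+=0$, then $\Psi^+\le1/4$. If $u^+>0$, Lemma 7.1 gives
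$$\Psi^+-\Psi\le\frac{b_j}\epsilon(2w_j+Ba)-\alpha\mu\le\delta+\tfrac12B\tau\alpha-B\tau\alpha\le\delta .$$
Initially $\Psi=0$. Also, $\Psi\le1/2$ forces $\theta\le1/2$ and hence $u\le\delta/2$. By induction and (15), $\Psi_{t+1}\le1/4+t\delta\le1/2$ for all $t\le k$. □

### 7.2 Proof of Proposition 2

The mixed model satisfies (C.i)–(C.iii). With $\varrho=\|x^+-x\|$,
$$f(x^+;s)-f_x^\omega(x^+;s)\le2\omega M\varrho=\sqrt C\varrho\le\frac{\varrho^2}{4\alpha}+C\alpha\le\frac{D_h(x^+,x)}{2\alpha}+C\alpha .$$
So it is $(1/2,C)$-accurate. Normalize $\lambda=M=1$ and put $d_t=\mathbb ED_h(x^\star,x_t)\le1$. We give one schedule for each term in $R_k$.

*The term $k^{-1/3}$.* Let $\eta=k^{-1/3}$ and $\alpha_t=\eta^2$. By (6) and Lemma 2.1,
$$d_{t+1}\le G(d_t),\qquad G(d):=d-\tfrac{\eta^2}2(d^2-\eta^2).$$
The map $G$ is nondecreasing on $[0,1]$ and fixes $\eta$. Its iterates from $1$ therefore dominate $d_t$ and stay in $[\eta,1]$. Their excess $E_t$ over $\eta$ satisfies $E_{t+1}\le E_t-\frac{\eta^2}2E_t^2$, so $E_{k+1}\le2/(\eta^2k)=2\eta$. Thus $d_{k+1}\le3k^{-1/3}$.

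*The term $\sigma^2/(Ck)$.* For any $\omega\in(0,1]$, the vector $V=(1-\omega)g^\star(S)+\omega f'(x;S)$ is a subgradient of the mixed model at $x^\star$. By (5) and Young's inequality,
$$D_h(x^\star,x^+)\le D_h(x^\star,x)-\alpha\langle V,x-x^\star\rangle+\tfrac{\alpha^2}2\|V\|_*^2 .$$
Given $x$, inequality (8) implies $\mathbb E\langle V,x-x^\star\rangle\ge\omega D_h(x^\star,x)$. Also $\mathbb E\|V\|_*^2\le W^2$, where $W=(1-\omega)\sigma+\omega$. With $\alpha_t=2/(\omega(t+1))$, we obtain
$$t(t+1)d_{t+1}\le(t-1)t\,d_t+2W^2/\omega^2,\qquad\text{so}\qquad d_{k+1}\le\frac{2W^2}{\omega^2(k+1)} .$$
For $\omega=1$ this is (7). For $\omega=\sqrt C/2$ and $0<C\le\sigma^2$, we have $W/\omega\le3\sigma/\sqrt C$. Hence $d_{k+1}\le18\sigma^2/(Ck)$, and $\alpha_t\le2/\sqrt C$.

*Objective values.* Use the better schedule for $k$ steps, and then take $k$ steps of size $\alpha=\sqrt{R_k/k}\le1$. Summing (6) gives
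$$\mathbb E\Delta(\bar x_k)\le\frac{d_{k+1}}{\alpha k}+\frac\alpha2\le19\sqrt{R_k/k}.\qquad\square$$

### 7.3 Proof of Proposition 3

*The problem.* On $[e^{-\Lambda},1]$ define
$$\psi_1(u)=\big(u\log(\Lambda u)-u+1/\Lambda\big)\mathbf 1\{u\le1/\Lambda\},\qquad\psi_2(u)=u\log u-u+1-\psi_1(u).$$
Extend both to $\mathbb R$ by their tangents at the endpoints, and let $\chi_j=\psi_j/\Lambda$. Each $\chi_j$ is convex, nonnegative and nonincreasing, and vanishes at $1$. Its slopes are at least $-b_j$, and its values on $[e^{-\Lambda},1]$ are at most $w_j$, where now
$$b_1=1,\qquad w_1=\Lambda^{-2},\qquad b_2=\frac{\log\Lambda}\Lambda,\qquad w_2=\frac1\Lambda .$$

Use the losses (9) with $m=1$, $\mu=0$, and $z_j$ replaced by $z_j-\frac12$. The entropy has second derivative at most $4$ on $[1/4,1]$, so (10) shows that $F-h/(6\Lambda)$ is convex on $\mathcal X$. Also, $h$ is $1$-strongly convex on $\mathcal X$ in the Euclidean norm. The problem is therefore an easy member of $\mathcal P(1/(6\Lambda),2,0)$, with $x^\star=(1,\frac12,\frac12)$. Start at $(e^{-\Lambda},\frac12,\frac12)$, where the divergence is $\Lambda-1+e^{-\Lambda}\le\Lambda$.

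*One step.* Let $v$ be the model subgradient at $x^+$ in the optimality conditions for (2). By (C.ii) and (C.iv), $\langle v,y-x^+\rangle\le0$ for all zeros $y$ of the loss. As in Lemma 7.1, $v$ vanishes in the coordinates that the loss ignores. For $\nu=\pm1$ we again have $T:=\alpha\nu v_j\ge0$ and $-\alpha v_0\le b_jT$. Optimality in $u$ gives

$$\alpha v_0(u-u^+)\ge(\log u^+-\log u)(u^+-u)\ge0.\tag{22}$$

We show by induction that $|z_j-\frac12|\le w_j$ at all times.

If $\nu=0$, then $u$ is fixed and $v_j(\frac12-z_j^+)\le0$. Optimality in $z_j$ then gives $(z_j^+-z_j)(\frac12-z_j^+)\ge0$. So $z_j^+$ lies between $z_j$ and $\frac12$.

If $\nu=\pm1$, put $\xi=\nu(z_j-\frac12)$. Use the zero $y$ with first coordinate $u$ and $y_j=\frac12-\nu w_j$. Together with (22), it gives $T(-w_j-\xi^+)\le0$. So either $T=0$ and $z_j$ is fixed, or $-w_j\le\xi^+\le\xi$. This completes the induction.

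Since $w_j\le1/8$, the point $z_j^+$ is interior to $[1/4,1]$, and so $T=|\log z_j^+-\log z_j|\le8w_j$. By (22), each step increases $\log u$ by at most $b_jT\le8\Lambda^{-2}\log\Lambda$. For $k\le\Lambda^3/(16\log\Lambda)$ we therefore have $\log u_{k+1}\le-\Lambda/2$, and
$$D_h(x^\star,x_{k+1})\ge\log(1/u_{k+1})-1\ge\Lambda/2-1.\qquad\square$$
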